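# Stochastic Approximation with Spread Step-Sizes for Interacting Diffusions on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle algorithms for McKean–Vlasov equations normally use one step-size sequence for all particles. They then inherit the long-run behavior of the continuous-time system, including its oscillations. We show that this changes when each particle has its own Robbins–Monro exponent. We consider smooth, uniformly elliptic dynamics on the torus under a static condition: whenever part of the population is pinned, the stationary equation has a unique solution, which is uniformly Lipschitz in the pinned mass. For any $\beta\in(1/2,1)$, a problem-independent schedule then gives the $k$-th iterate of $N$ particles a mean squared error $\mathcal O(1/N+k^{-\beta})$ in a negative Sobolev norm. This holds from every initialization, and it tolerates small bias and noise with bounded fourth moments. The condition covers monotone games, and moment interactions whose susceptibility has no real eigenvalue in $[1,\infty)$. It even allows the stationary solution to be unstable: in one such example, every common Robbins–Monro step-size fails for every $N$. For arbitrary smooth games on tori, the same schedule drives the time-averaged play to correlated equilibria, up to an error set by the temperature. Our constants are independent of $N$ and $k$, but can be very large.

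## 1 Introduction

Mixed equilibria of games, regularized wide neural networks and steady states of kinetic models are all stationary solutions of McKean–Vlasov equations. A standard way to compute them is to simulate $N$ interacting particles with decreasing step-sizes and return the final empirical measure.

Karimi, Hsieh and Krause [13] gave a unified analysis of such algorithms. For fixed $N$, they showed that noisy, optimistic and proximal schemes all track the same system of SDEs. To reach the mean-field equilibrium from there, they invoke uniform propagation of chaos together with convergence of the mean-field flow. Other general results also rest on the dynamics of that flow, through its recurrent set [6] or its stability [8, 10].

Outside gradient systems, the flow often does not converge. It can cycle even in two-player zero-sum games [20], and its only stationary solution can be unstable. By the result of [13], changing the discretization within their template does not change the limiting dynamics. One feature of that template is, however, optional: all particles share one step-size.

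**§ Contributions.** We keep the update rule and give particle $i$ the step-size

$$\gamma^i_k=k^{-\beta_i},\qquad \beta_i=\beta+(1-\beta)\frac{i}{2N},\qquad \beta\in(1/2,1).\tag{Exp}$$

This needs no memory, no additional drift evaluations and no knowledge of the problem. For smooth, uniformly elliptic dynamics on the torus, with the noise and bias allowed by Assumption 4, we prove the following.

1. If the stationary equation is uniformly well-posed under all pinnings, the last iterate has mean squared error $\mathcal O(1/N+k^{-\beta})$ in a negative Sobolev norm (Theorem 1). No hypothesis is made on the mean-field flow. The condition is also necessary if one asks for convergence under every pinning, with limits that are Lipschitz in the pinned mass (Proposition 2).

2. The condition holds for monotone games with any number of players. For interactions through finitely many moments, it holds whenever the susceptibility has no *real* eigenvalue in $[1,\infty)$. This includes a system on which every common Robbins–Monro step-size fails (Proposition 1).

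3. Without any structural condition, noisy gradient descent with (Exp) has vanishing swap regret against smooth deviations as $N,k\to\infty$, up to a temperature term (Theorem 2).

## 2 Illustration: Coupled Oscillators with a Phase Lag

Consider the noisy Kuramoto–Sakaguchi model [22] on the circle,

$$b(x,\mu)=\int\big[4\sin(y-x)+\Omega\cos(y-x)\big]\,\mu(dy),\qquad \sigma=\sqrt2,\tag{1}$$

and put $\alpha=4+\mathrm i\Omega$. The uniform law $\mu_\star$ is stationary. Near it, the first Fourier mode of the mean-field flow obeys $\dot z=(\alpha/2-1)z$ to first order, so $\mu_\star$ is unstable. The next result refers to the template and assumptions of Section 3.

**Proposition 1.** *For all large $\Omega$, the uniform law is the only stationary solution of* (1)*. For every initialization and all perturbations satisfying Assumption 4, the following hold.*

- *If all particles use the same step-sizes, with $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, then for every $N$,*
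$$\limsup_{k\to\infty}\ \mathbb E\Big|\frac1N\sum_{j=1}^N e^{2\mathrm i x^j_k}\Big|\ \ge\ \frac{3}{2|\alpha|+1}.$$
- *With* (Exp)*, $\mathbb E\|\widehat\mu_k-\mu_\star\|^2\le C(1/N+k^{-\beta})$ for all $N,k\geq1$.*

**§ Why the step-sizes matter.** The following heuristic is not used in the proofs. If particle $j$ runs at speed $r_j$, the linearization becomes $\dot z_j=r_j(\frac{\alpha}{2N}\sum_l z_l-z_j)$. A growing mode $e^{\zeta t}$ then requires

$$\frac\alpha2\cdot\frac1N\sum_j\frac{r_j}{r_j+\zeta}=1.$$

Terms with $r_j\gg|\zeta|$ are close to $1$, and terms with $r_j\ll|\zeta|$ are close to $0$. If few particles share any one scale, the average is therefore close to the real segment $[0,1]$. Since $\alpha$ is not real, the equation has no solution. At each frequency, nearly every particle is either equilibrated or effectively pinned. Our main theorem makes this picture global and nonlinear.

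## 3 Dynamics of Particles with Spread Step-Sizes

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, and let $\mathscr P$ be the set of probability measures on $\mathbb T$. We write $\mu(f)=\int f\,d\mu$. Fix an integer $q>d/2+5$ and equip signed measures with the $H^{-q}$ norm

$$\|m\|^2=\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{-q}\,|m(e^{\mathrm i\omega\cdot x})|^2 .$$

On the compact space $\mathscr P$, this norm induces the same topology as $\mathcal W_2$.

### 3.1 The algorithmic template

We study the template of [13] with particle-dependent, deterministic step-sizes:

$$x^i_{k+1}=x^i_k+\gamma^i_{k+1}\{b(x^i_k,\widehat\mu_k)+P^i_{k+1}\}+\sqrt{\gamma^i_{k+1}}\,\sigma(x^i_k,\widehat\mu_k)\,\xi^i_{k+1}.\tag{SAA}$$

Here $\widehat\mu_k=\frac1N\sum_i\delta_{x^i_k}$ is the unweighted empirical measure. The variables $x^i_k,P^i_k,\xi^i_k$ are adapted to a filtration $(\mathscr F_k)$. The vectors $\xi^1_{k+1},\dots,\xi^N_{k+1}$ are i.i.d. standard Gaussians, independent of $\mathscr F_k$.

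### 3.2 Frozen and pinned systems

A *field* is a pair $v=(b,a)$ of a vector-valued and a symmetric matrix-valued function on $\mathbb T$. We write $|v|$ for its $H^q$ norm and set

$$\mathcal L_vf=b\cdot\nabla f+\tfrac12\,a:\nabla^2f .$$

This operator is linear in $v$. If $v$ is smooth and $a$ is positive definite, $\mathcal L_v$ has a unique invariant law $\Pi(v)$. A measure $\mu$ creates the field $F(\mu)=(b(\cdot,\mu),\sigma\sigma^\top(\cdot,\mu))$, and the stationary solutions of the mean-field equation are the fixed points of $\Pi\circ F$.

If a fraction $1-s$ of the population is held fixed with distribution $\rho$, the stationary equation becomes

$$\mu=(1-s)\rho+s\,\Pi(F(\mu)),\qquad s\in[0,1],\ \rho\in\mathscr P.\tag{Pin}$$

We call $(1-s)\rho$ the *pinned mass*. Under Assumption 1 below, (Pin) has a solution by Lemma A.1 and Schauder's theorem.

### 3.3 Technical Assumptions

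**§ On the mean-field equation.**

**Assumption 1** (Regularity). *The functions $b,\sigma$ and their $x$-derivatives of each order are bounded uniformly in $\mu$. Moreover, $\sigma\sigma^\top\succeq a_0I$ for some $a_0>0$, and $|F(\mu)-F(\nu)|\le L\|\mu-\nu\|$.*

The Lipschitz bound holds for smooth interaction kernels and for smooth functions of finitely many smooth moments.

**Assumption 2** (Well-posedness under pinning). *There is $\kappa\ge1$ such that, if $\mu$ and $\mu'$ solve* (Pin) *with data $(s,\rho)$ and $(s,\rho')$, then*

$$\|\mu-\mu'\|\le\kappa(1-s)\|\rho-\rho'\|.$$

Taking $s=1$ shows that there is a unique stationary solution $\mu_\star$. The assumption involves no time evolution, and neither $\kappa$ nor $L$ has to be small.

**§ On the stochastic approximation schemes.** Fix a constant $M$ and a horizon $K$. Write $r_i=\gamma^i_K$, with extreme values $r_{\min}$ and $r_{\max}$.

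**Assumption 3** (Spread step-sizes). *Up to time $K$, we have $0<r_i\le1$, $r_i\le\gamma^i_k\le2r_i$ and $|\gamma^i_{k+1}-\gamma^i_k|\le Mr_i^2$. The step-sizes are $\delta$-spread, meaning that*

$$\#\{i: t\le r_i<2t\}\le\delta N\qquad\text{for all }t>0.$$

Necessarily $\delta\ge1/N$. For example, $m$ equal groups with constant steps $\gamma/2,\dots,\gamma/2^m$ are $(1/m)$-spread.

**Assumption 4** (Noise and bias). *We have $P^i_{k+1}=U^i_{k+1}+\varepsilon^i_{k+1}$, where*

$$\mathbb E[U^i_{k+1}\mid\mathscr F_k]=0,\qquad \mathbb E|U^i_{k+1}|^4\le M,\qquad \mathbb E|\varepsilon^i_{k+1}|^2\le M\max_j\gamma^j_{k+1}.$$

The noise may be correlated across particles, as it is for a shared minibatch.

### 3.4 Main Results

**Theorem 1.** *Consider* (SAA) *under Assumptions 1, 2 and 4, with an arbitrary initialization. There are $\delta_0,c,C>0$, depending only on $d,q,M$ and the constants in Assumptions 1 and 2, such that the following hold.*

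- *If Assumption 3 holds with $\delta\le\delta_0$, then*
$$\mathbb E\|\widehat\mu_K-\mu_\star\|^2\le C\Big(\frac1N+r_{\max}+e^{-cKr_{\min}}\Big).\tag{2}$$
- *With the schedule* (Exp)*, there is $C_\beta$, depending also on $\beta$, such that for all $N,k\ge1$,*
$$\mathbb E\|\widehat\mu_k-\mu_\star\|^2\le C_\beta\Big(\frac1N+k^{-\beta}\Big).\tag{3}$$

In particular, under (Exp), $\mathbb E\,\mathcal W_2^2(\widehat\mu_k,\mu_\star)\to0$ as $N,k\to\infty$, jointly or in either order. The term $1/N$ is already attained by independent Brownian particles.

*Proof sketch.* For each particle $i$, we average the random field $F(\widehat\mu_k)$ over the last $1/r_i$ steps or so, and call the result $S^i_k$. First, we show that $\widehat\mu_k$ is close to $\frac1N\sum_i\Pi(S^i_k)$. The error caused by particle $i$ involves only frequencies of order $r_i$. Second, by Parseval's identity, these errors average to at most $C\sqrt\delta$ times the distance to equilibrium. Third, we replace the particles one at a time, from fastest to slowest, by particles that equilibrate instantly. Each intermediate system solves (Pin), and the last one is $\mu_\star$. Two applications of Grönwall's inequality in the *particle index* complete the proof, which is given in Appendix B. ∎

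To state a converse, define the *pinned system* with data $s\in(0,1]$ and $\rho\in\mathscr P$ by evaluating $b$ and $\sigma$ at $(1-s)\rho+s\mu$ instead of $\mu$. We say that a system is *stabilized by spreading* if the first assertion of Theorem 1 holds for it, with some limit measure and some constants.

**Proposition 2.** *Let Assumption 1 hold and let $\kappa\geq 1$. Then Assumption 2 holds with constant $\kappa$ if and only if every pinned system is stabilized by spreading, with limits $\mu_{s,\rho}$ such that $\rho\mapsto(1-s)\rho+s\mu_{s,\rho}$ is $\kappa(1-s)$-Lipschitz.*

**§ A note on the literature.** Stabilization by unequal speeds goes back to Fisher and Fuller [11] for matrices. Borkar [7] developed stochastic approximation on two time scales, and Leslie and Collins [18] gave each *player* of a finite game a separate scale. Broad distributions of delays are known to suppress oscillations [4]. Here the scales are distributed within a single population of identical particles. This is what yields a global criterion with bounds uniform in $N$.

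Self-interacting diffusions [5] also average over the past, but they follow the equation $\dot\mu=\Pi(F(\mu))-\mu$, for which the equilibrium of (1) is still unstable. Conditions imposed under all pinnings are familiar from spectral independence for reversible spin systems [2]. Our first step uses the perturbed test function method [16].

## 4 Applications

We now verify Assumption 2 in two settings, and then describe what remains true without it. The proofs are in Appendix C.

### 4.1 Moment Interactions and Feedback Networks

Let $\psi:\mathbb T\to\mathbb R^n$ be smooth, and suppose that $b$ and $\sigma$ depend on $\mu$ only through $m=\mu(\psi)$. Assume that they are smooth on $\mathbb T\times\mathbb R^n$, with $\sigma\sigma^\top$ positive definite. Let $g(m)$ be the mean of $\psi$ under the invariant law of the diffusion with $m$ frozen. Its Jacobian $\chi(m)=Dg(m)$ is the *susceptibility*.

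**Corollary 1.** *If $\chi(\mu(\psi))$ has no real eigenvalue in $[1,\infty)$ for any $\mu\in\mathscr P$, then Assumptions 1 and 2 hold. Hence* (3) *holds for every scheme that uses* (Exp) *and satisfies Assumption 4.*

Non-real eigenvalues may have arbitrarily large real part, and the drift need not be a gradient.

For example, take $n$ species arranged in a cycle, with each particle carrying one coordinate block per species and independent noise in each block. Suppose species $p$ responds only to a scalar moment $m_{p-1}$ of its predecessor. The eigenvalues of $\chi$ are then the $n$-th roots of the loop gain $\prod_pg_p'(m_{p-1})$. Corollary 1 applies whenever this gain is everywhere below $1$, and so covers negative feedback of any strength.

### 4.2 Monotone Games

Let $b(x,\mu)=-\nabla_xG(x,\mu)$ and $\sigma=\sqrt{2\tau}\,I$ with $\tau>0$. The loss $G$ is *monotone* in the sense of Lasry and Lions [17] if

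$$(\mu-\nu)\big(G(\cdot,\mu)-G(\cdot,\nu)\big)\ge0\qquad\text{for all }\mu,\nu\in\mathscr P.$$

No convexity in $x$ is involved.

**Corollary 2.** *If $G$ is monotone and Assumption 1 holds, then Assumption 2 holds for every $\tau>0$. With* (Exp)*, the bound* (3) *holds for noisy gradient descent and for its optimistic variant, also with unbiased gradient noise of bounded fourth moment.*

An example is a zero-sum network game with smooth pairwise losses $\ell_{pp'}(x_p,x_{p'})=-\ell_{p'p}(x_{p'},x_p)$. As in [13], group one particle from each player into $x=(x_1,\dots,x_n)$, and set

$$G(x,\mu)=\sum_{p\ne p'}\int\ell_{pp'}(x_p,x'_{p'})\,\mu(dx').$$

The monotonicity expression vanishes identically, and the marginals of $\mu_\star$ form the entropy-regularized Nash equilibrium. For two players, the schemes are particle descent-ascent and its optimistic version. All players use the same list of step-sizes.

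**§ Comparison to prior work.** With a common clock, the mean-field flow converges locally [23, 24] but not globally [20]. The particle guarantee of Seo et al. [23] needs an initialization near equilibrium and lasts for times exponential in $N$. Lu [19] proves global mean-field convergence for two players when one is sufficiently faster than the other. Kim et al. [15] treat the players symmetrically by averaging past gradients or by using an inner loop. Corollary 2 is global, holds for all $N$ and $k$, and uses the plain update with any number of players. It requires more smoothness than these works, and it makes no claim about the common-clock dynamics.

### 4.3 General Games and Correlated Equilibria

Now consider one player who faces arbitrary smooth losses $G_k$ on $\mathbb T$. Assume that $G_k$ is $\mathscr F_k$-measurable and that its derivatives of each order are bounded by deterministic constants independent of $k$. Let $|\nabla G_k|\le\Lambda$. Denote by $\mathcal S_B$ the set of smooth maps $\mathbb T\to\mathbb T$ whose derivatives of orders $1,\dots,q$ are bounded by $B$.

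**Theorem 2.** *Run* (SAA) *with drift $-\nabla G_k$, diffusion $\sqrt{2\tau}I$ for some $\tau\in(0,1]$, the schedule* (Exp)*, and perturbations satisfying Assumption 4. Put $\epsilon_\tau=\tau(\Lambda\sqrt d+d\log(\pi/\tau))$. For every $B>0$ there is $C$ such that, for all $N\ge1$ and $n\ge2$,*

$$\mathbb E\Big[\sup_{\varphi\in\mathcal S_B}\frac1n\sum_{k<n}\widehat\mu_k(G_k-G_k\circ\varphi)-\epsilon_\tau\Big]_+\le C\Big(\frac1{\sqrt N}+\frac1{\sqrt{\log n}}\Big).$$

*Suppose that finitely many players of a smooth game on tori each run this algorithm against the product of the others' empirical measures. Then, as $N,n\to\infty$, every limit in distribution of $\frac1n\sum_{k<n}\bigotimes_p\widehat\mu^p_k$ is almost surely an $\epsilon_\tau$-correlated equilibrium, with $\epsilon_\tau$ maximized over the players.*

Thus no player gains more than $\epsilon_\tau$ by applying a measurable map to their recommended action.

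**§ Comparison to prior work.** For gradient play in non-concave games, guarantees are known against infinitesimal deviations [1]. Theorem 2 allows global ones. The idea of mixing learners on many time scales to control swap regret is due to Dagan et al. [9] and Peng and Rubinstein [21], who combine restarted no-regret algorithms. Theorem 2 shows that memoryless noisy gradient steps produce the same effect.

## 5 Conclusion and Future Directions

For smooth elliptic systems on the torus, spreading the step-sizes reduces last-iterate convergence to a property of the stationary equation. The algorithm can then find equilibria that are unstable for its usual mean-field limit.

Two limitations remain. First, we use compactness and ellipticity, so the results do not cover $\mathbb R^d$ or noiseless methods such as SVGD. Second, our proof gives a threshold $\delta_0$ that is exponentially small in $\kappa L$, and (Exp) reaches this threshold only when $\log k\gtrsim1/\delta_0$. We therefore make no claim of practical speed. Finding the smallest spread that suffices is a natural next problem.

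## References

[1] M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.

[2] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

[3] D. G. Aronson. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73, 1967.

[4] F. M. Atay. Distributed delays facilitate amplitude death of coupled oscillators. *Phys. Rev. Lett.* 91, 2003.

[5] M. Benaïm, M. Ledoux, O. Raimond. Self-interacting diffusions. *Probab. Theory Related Fields* 122, 2002.

[6] P. Bianchi, W. Hachem, V. Priser. Long run convergence of discrete-time interacting particle systems of the McKean–Vlasov type. arXiv:2403.17472, 2024.

[7] V. S. Borkar. Stochastic approximation with two time scales. *Systems Control Lett.* 29, 1997.

[8] S. Chan-Ashing, Q. Cormier. Metastable confinement of particle systems near linearly stable McKean–Vlasov equilibria. arXiv:2610.13655, 2026.

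[9] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC*, 2024.

[10] F. Delarue, A. Tse. Uniform in time weak propagation of chaos on the torus. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2025.

[11] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.

[12] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[13] M. R. Karimi, Y.-P. Hsieh, A. Krause. Stochastic approximation algorithms for systems of interacting particles. *NeurIPS*, 2023.

[14] R. B. Kellogg. Uniqueness in the Schauder fixed point theorem. *Proc. Amer. Math. Soc.* 60, 1976.

[15] J. Kim, K. Yamamoto, K. Oko, Z. Yang, T. Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. *ICLR*, 2024.

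[16] H. J. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[17] J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[18] D. S. Leslie, E. J. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. *Ann. Appl. Probab.* 13, 2003.

[19] Y. Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: a mean-field perspective. *ICML*, 2023.

[20] J.-C. Mourrat, L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

[21] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

[22] H. Sakaguchi, Y. Kuramoto. A soluble active rotator model showing phase transitions via mutual entrainment. *Prog. Theor. Phys.* 76, 1986.

[23] G. Seo, M. Shin, P. Monmarché, B. Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.

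[24] G. Wang, L. Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

# A Properties of Frozen Diffusions and Filters

Let $\mathcal V$ be a convex set of fields that is bounded in every $C^m$ and satisfies $a\succeq a_0I$. Under Assumption 1, we take $\mathcal V$ to be the convex hull of $F(\mathscr P)$. Constants $C$ may change between lines. They never depend on $N$, $K$, $\delta$, the step-sizes, or the parameter $\lambda$ below.

Our choice of $q$ gives

$$\|\mathcal L_vu\|_{C^m}\le C|v|\,\|u\|_{C^{m+2}}\quad(m\le3),\qquad \sum_\omega(1+|\omega|^2)^{-q}\|e^{\mathrm i\omega\cdot x}\|_{C^5}^2<\infty.\tag{A.1}$$

**Lemma A.1.** *Put $Q^v_tf=e^{t\mathcal L_v}f-\Pi(v)(f)$. There is $c_0\in(0,1]$ such that, for $v,v'\in\mathcal V$, $t\ge0$ and smooth $f$ with $\|f\|_{C^5}\le1$,*

$$\|Q^v_tf\|_{C^5}\le Ce^{-c_0t},\qquad \|Q^v_tf-Q^{v'}_tf\|_{C^2}\le Ce^{-c_0t}|v-v'|.$$

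*Moreover, $\|\Pi(v)-\Pi(v')\|\le C|v-v'|$.*

*Proof.* We use the following classical estimates [3, 12], which are uniform over $\mathcal V$. For $t\le1$, the semigroup is bounded on each $C^m$. At time $1$, its kernel is bounded below by a positive constant and has bounded derivatives of each order.

The lower bound and Doeblin's argument give exponential decay of $Q^v_t$ in the supremum norm. Smoothing over the last unit of time then gives $\|Q^v_t\|_{C^m\to C^m}\le Ce^{-2c_0t}$ for $m\le5$ and a suitable $c_0$.

Let $g_s=\mathcal L_{v-v'}Q^{v'}_sf$, so that $\|g_s\|_{C^2}\le C|v-v'|e^{-2c_0s}$. Duhamel's formula reads

$$e^{t\mathcal L_v}f-e^{t\mathcal L_{v'}}f=\int_0^te^{(t-s)\mathcal L_v}g_s\,ds.$$

Letting $t\to\infty$ yields

$$\Pi(v)(f)-\Pi(v')(f)=\int_0^\infty\Pi(v)(g_s)\,ds.\tag{A.2}$$

With (A.1), this proves the bound on $\Pi$. Subtracting the two identities gives

$$Q^v_tf-Q^{v'}_tf=\int_0^tQ^v_{t-s}g_s\,ds-\int_t^\infty\Pi(v)(g_s)\,ds,$$

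whose $C^2$ norm is at most $C(1+t)e^{-2c_0t}|v-v'|$. ∎

For a random sequence $Z$ in a Hilbert space and $r,\theta,\lambda\in(0,1]$, define

$$(R_rZ)_k=\sum_{j<k}r(1-r)^{k-1-j}Z_j,\qquad (E_\theta Z)_k=\sum_{j\le k}\theta e^{-\theta(k-j)}|Z_j|,$$

$$[Z]_\lambda^2=\sum_{k=0}^K\lambda e^{-\lambda(K-k)}\,\mathbb E|Z_k|^2.$$

All time indices start at $0$. The weights in each of the last two sums total at most $2$.

**Lemma A.2.**

1. *For $\theta=c_0r/2$, we have the pointwise bounds $|R_rZ|+|R_r^2Z|\le CE_\theta Z$ and $E_\theta Z+E_\theta E_\theta Z\le CE_{\theta/4}Z$.*
2. *If $\theta$ and $\lambda$ differ by a factor of at least $2$, then $[E_\theta Z]_\lambda\le3[Z]_{\min(\theta,\lambda)}$.*
3. *If $r_1,\dots,r_N\in(0,1]$ are $\delta$-spread and $\lambda\in[0,1]$, then*
$$\frac1N\sum_{i:\,r_i\ge\lambda}\ \sum_{k=0}^Ke^{\lambda k}\big|(R_{r_i}Z-R_{r_i}^2Z)_k\big|^2\le C\delta\sum_{k=0}^Ke^{\lambda k}|Z_k|^2.$$

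*Proof.* **1.** At lag $n$, the kernels of $R_r$, $R_r^2$ and $E_\theta E_\theta$ are at most $Cre^{-rn}$, $Cnr^2e^{-rn}$ and $(n+1)\theta^2e^{-\theta n}$. Both bounds follow by comparing kernels.

**2.** By Cauchy–Schwarz, $(E_\theta Z)^2\le2E_\theta(|Z|^2)$. Put $m=\min(\theta,\lambda)$. The resulting coefficient of $\mathbb E|Z_j|^2$ is

$$2\lambda\theta\sum_{k=j}^Ke^{-\lambda(K-k)-\theta(k-j)}\le\frac{4\lambda\theta}{|\lambda-\theta|}e^{-m(K-j)}\le8m\,e^{-m(K-j)}.$$

**3.** Set $Z_k=0$ for $k>K$, and consider $\sum_kZ_kz^k$ on the circle $|z|=e^{\lambda/2}$. With $y=1/z-1$, the operator $R_r$ multiplies this function by $r/(y+r)$. For $r\ge\lambda$ the corresponding series converges on the circle, and

$$|y+r|\ge e^{-\lambda/2}-(1-r)\ge r/2.$$

Hence also $|y|\le3|y+r|$. The multiplier of $R_r-R_r^2$ therefore satisfies

$$\Big|\frac{ry}{(y+r)^2}\Big|\le9\min\Big(\frac{|y|}r,\frac r{|y|}\Big).$$

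It vanishes at $y=0$. For $y\ne0$, each interval $[2^l|y|,2^{l+1}|y|)$ with $l\in\mathbb Z$ contains at most $\delta N$ of the $r_i$. The squared multipliers thus sum to at most $C\delta N\sum_l4^{-|l|}$. Parseval's identity finishes the proof. ∎

# B The Main Theorem

## B.1 Tracking the Filtered Fields

In this subsection the particles may be driven by any adapted sequence of fields $V_k=(b_k,\sigma_k\sigma_k^\top)\in\mathcal V$. In (SAA), $V_k=F(\widehat\mu_k)$. Fix $v_\star\in\mathcal V$ and define

$$Y=V-v_\star,\qquad A^i=v_\star+R_{r_i}Y,\qquad S^i=v_\star+R_{r_i}^2Y,\qquad D^i=A^i-S^i.$$

Both $A^i$ and $S^i$ take values in $\mathcal V$, so $D^i$ is bounded. Their values at time $k+1$ are $\mathscr F_k$-measurable, and $D^i_0=0$. From $(R_rZ)_{k+1}=(1-r)(R_rZ)_k+rZ_k$ we obtain

$$S^i_{k+1}-S^i_k=r_iD^i_k,\qquad r_i(V_k-S^i_k)=D^i_{k+1}-D^i_k+2r_iD^i_k.\tag{B.1}$$

Put $\theta_i=c_0r_i/2$ and $\nu_k=\frac1N\sum_i\Pi(S^i_k)$.

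**Lemma B.1.** *Under Assumptions 3 and 4, for $0\le k\le K$,*

$$\|\widehat\mu_k-\nu_k\|\le\zeta_k+\frac CN\sum_i\Big(|D^i_k|+(E_{\theta_i}D^i)_k+e^{-\theta_ik}\Big),\qquad \mathbb E\zeta_k^2\le C\Big(\frac1N+r_{\max}\Big).$$

*Proof.* Fix $k$ and a smooth $f$ with $\|f\|_{C^5}\le1$. Consider one particle, drop its index, and set $\gamma_{K+1}:=\gamma_K$. For $0\le j\le k$, let

$$t_j=\sum_{l=j+1}^k\gamma_l,\qquad u_j=Q^{S_j}_{t_j}f,\qquad h_j=u_j-\frac{\gamma_{j+1}}r\mathcal L_{D_j}u_j,\qquad w_j=e^{-\theta(k-j)}.$$

Since $t_j\ge r(k-j)$, Lemma A.1 and (A.1) give $\|u_j\|_{C^5}+\|h_j\|_{C^3}\le Cw_j$. Also, $w_{j+1}\le Cw_j$ and $\sum_jrw_j\le C$. The function $h_{j+1}$ is $\mathscr F_j$-measurable. For $j<k$, write $\gamma=\gamma_{j+1}$.

**§ Cancellation of the fast part of the field.** We have

$$u_{j+1}-u_j=\big(Q^{S_{j+1}}_{t_{j+1}}-Q^{S_j}_{t_{j+1}}\big)f-\int_{t_{j+1}}^{t_j}\mathcal L_{S_j}Q^{S_j}_tf\,dt.$$

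The first term has $C^2$ norm at most $Cr|D_j|w_j$. The same identity with any upper limit $t\in[t_{j+1},t_j]$ shows that $\|u_{j+1}-Q^{S_j}_tf\|_{C^2}\le Crw_j$. Consequently,

$$\|u_{j+1}-u_j\|_{C^2}\le Crw_j,\qquad \|u_{j+1}-u_j+\gamma\mathcal L_{S_j}u_{j+1}\|_\infty\le Crw_j(|D_j|+r).$$

By (B.1), it follows that

$$u_{j+1}-u_j+\gamma\mathcal L_{V_j}u_{j+1}=\frac\gamma r\mathcal L_{D_{j+1}-D_j}u_{j+1}+\mathcal O\big(rw_j(|D_j|+r)\big).\tag{B.2}$$

The increment of the corrector $u_j-h_j$ is

$$\frac\gamma r\mathcal L_{D_{j+1}-D_j}u_{j+1}+\frac\gamma r\mathcal L_{D_j}(u_{j+1}-u_j)+\frac{\gamma_{j+2}-\gamma}r\mathcal L_{D_{j+1}}u_{j+1}.$$

Its first term is the leading term of (B.2). The other two are $\mathcal O(rw_j(|D_j|+|D_{j+1}|))$, and so is $\gamma\mathcal L_{V_j}(u_{j+1}-h_{j+1})$. Subtracting gives

$$\|h_{j+1}-h_j+\gamma\mathcal L_{V_j}h_{j+1}\|_\infty\le Crw_j\big(|D_j|+|D_{j+1}|+r\big).\tag{B.3}$$

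**§ One step of the scheme.** Write $h=h_{j+1}$ and $\Delta=\gamma b_j+\sqrt\gamma\sigma_j\xi_{j+1}$, with all functions evaluated at $x_j$. We claim that

$$h(x_{j+1})-h(x_j)=\gamma\mathcal L_{V_j}h(x_j)+m_{j+1}+m'_{j+1}+\varrho_{j+1},\tag{B.4}$$

where $\|\varrho_{j+1}\|_{L^2}\le Crw_j\sqrt{r_{\max}}$ and

$$m_{j+1}=\sqrt\gamma\,\nabla h\cdot\sigma_j\xi_{j+1},\qquad m'_{j+1}=\gamma\nabla h\cdot U_{j+1}+\frac\gamma2\nabla^2h:\sigma_j(\xi_{j+1}\xi_{j+1}^\top-I)\sigma_j^\top.$$

Indeed, expanding $h(x_j+\Delta)$ to second order gives the drift and Gaussian terms, with an error of $L^2$ norm at most $Cw_jr^{3/2}$. Adding $\gamma U_{j+1}$ to the argument contributes $\gamma\nabla h\cdot U_{j+1}$, with an error at most $Cw_j\gamma|U_{j+1}|(|\Delta|+\gamma|U_{j+1}|)$. By the fourth moment bound, this also has $L^2$ norm at most $Cw_jr^{3/2}$. Finally, the bias contributes at most $Cw_j\gamma|\varepsilon_{j+1}|$.

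**§ Summation.** Both $m$ and $m'$ are martingale differences. Hence

$$\mathbb E\Big|\sum_jm_{j+1}\Big|^2\le C,\qquad \mathbb E\Big|\sum_jm'_{j+1}\Big|^2\le Cr,\qquad \Big\|\sum_j\varrho_{j+1}\Big\|_{L^2}\le C\sqrt{r_{\max}}.$$

The sums $\sum_jm_{j+1}$ belonging to different particles are orthogonal, because their Gaussians are conditionally independent.

Now sum $h_{j+1}(x_{j+1})-h_j(x_j)$ over $j<k$, using (B.3) and (B.4). The boundary terms satisfy

$$h_k(x_k)=f(x_k)-\Pi(S_k)(f)+\mathcal O(|D_k|),\qquad |h_0(x_0)|\le Ce^{-\theta k}.$$

Averaging over the particles gives

$$|(\widehat\mu_k-\nu_k)(f)|\le\zeta_k(f)+\frac CN\sum_i\Big(|D^i_k|+(E_{\theta_i}D^i)_k+e^{-\theta_ik}\Big),$$

with $\mathbb E\zeta_k(f)^2\le C(1/N+r_{\max})$. Apply this to the normalized real and imaginary parts of the Fourier modes, and sum using (A.1). ∎

## B.2 Proof of Theorem 1

Take $v_\star=F(\mu_\star)$, and order the particles so that $r_1\le\dots\le r_N$. Define

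$$\lambda_i=\theta_i/4,\qquad \Phi(\lambda)=[\widehat\mu-\mu_\star]_\lambda,\qquad \eta^2=\frac1N+r_{\max}+e^{-\lambda_1K/2}.$$

Then $\Phi$ is finite and $[Y]_\lambda\le L\Phi(\lambda)$.

Fix $\lambda\in[\lambda_1,1]$, and let $J=\#\{i:\lambda_i<\lambda/2\}$. We call particle $i$ *slow* if $i\le J$, and *fast* otherwise. Set

$$\mathcal E=\eta+\sqrt\delta\,\Phi(\lambda)+\frac1N\sum_{i\le J}\Phi(\lambda_i).$$

Our first goal is to show that $\Phi(\lambda)\le C\mathcal E$.

**§ Distance to the filtered mixture.** For a slow particle, parts 1 and 2 of Lemma A.2 give

$$[S^i-v_\star]_\lambda+[D^i]_\lambda+[E_{\theta_i}D^i]_\lambda\le C[E_{\lambda_i}Y]_\lambda\le C\Phi(\lambda_i).\tag{B.5}$$

For a fast particle we have $r_i\geq\theta_i\ge2\lambda$. The operators $E_{\theta_i}$, $R_{r_i}$ and $R_{r_i}^2$ are therefore uniformly bounded for $[\cdot]_\lambda$. Part 3 of Lemma A.2 and Cauchy–Schwarz give

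$$\frac1N\sum_{i>J}\big([D^i]_\lambda+[E_{\theta_i}D^i]_\lambda\big)\le C\sqrt\delta\,\Phi(\lambda).$$

Splitting the time sum at $K/2$ shows that $[(e^{-\theta_ik})_k]_\lambda^2\le4e^{-\lambda_1K/2}$ for every $i$. With Lemma B.1, we conclude that

$$\frac1N\sum_{i=1}^N[D^i]_\lambda+[\widehat\mu-\nu]_\lambda\le C\mathcal E.\tag{B.6}$$

**§ Interpolation through pinned systems.** For $0\le j\le N$, let $\nu^j_k$ be the unique solution of

$$\nu^j_k=\frac1N\sum_{i\le j}\Pi(S^i_k)+\Big(1-\frac jN\Big)\Pi(F(\nu^j_k)).$$

Thus $\nu^N=\nu$, $\nu^0=\mu_\star$, and $\nu^j_0=\mu_\star$ for all $j$. Put $W^j=F(\nu^j)-v_\star$. We use Assumption 2 in three ways, each time together with the Lipschitz bound on $\Pi$.

First, $\nu^{j-1}_k$ solves (Pin) with $s=1-j/N$ and pinned mass $\frac1N\sum_{i<j}\Pi(S^i_k)+\frac1N\Pi(F(\nu^{j-1}_k))$. Comparing it with $\nu^j_k$ gives

$$[\nu^j-\nu^{j-1}]_\lambda\le\frac CNg_j,\qquad\text{where } g_j:=[S^j-F(\nu^{j-1})]_\lambda.\tag{B.7}$$

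Second, $\mu_\star$ solves (Pin) with pinned mass $(J/N)\mu_\star$. By (B.5),

$$[\nu^J-\mu_\star]_\lambda\le\frac CN\sum_{i\le J}[S^i-v_\star]_\lambda\le C\mathcal E.\tag{B.8}$$

Third, comparing consecutive times and using (B.1) gives

$$|W^{j-1}_{k+1}-W^{j-1}_k|\le\frac CN\sum_{i<j}r_i|D^i_k|\le Cr_j\,\overline D_k,\qquad \text{where }\overline D_k:=\frac1N\sum_{i=1}^N|D^i_k|.\tag{B.9}$$

**§ Grönwall from fast to slow.** Let $j>J$, and abbreviate $R=R_{r_j}$ and $W=W^{j-1}$. Then

$$S^j-F(\nu^{j-1})=R^2Y-W=R^2(Y-W)-(I+R)(I-R)W.$$

For the first term, (B.6) and (B.7) give

$$[Y-W]_\lambda\le L[\widehat\mu-\nu^{j-1}]_\lambda\le C\mathcal E+\frac CN\sum_{i\ge j}g_i.$$

For the second term, $W_0=0$ implies

$$((I-R)W)_k=\sum_{l<k}(1-r_j)^{k-1-l}(W_{l+1}-W_l).$$

By (B.9), this has norm at most $C(R\overline D)_k$. Hence $[(I-R)W]_\lambda\le C\mathcal E$ by (B.6). Since $j$ is fast, $R$ is bounded for $[\cdot]_\lambda$, and we obtain

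$$g_j\le C_1\mathcal E+\frac{C_1}N\sum_{i\ge j}g_i\qquad(j>J).$$

Require $\delta_0\le1/(2C_1)$. Since $1/N\le\delta$, the term $i=j$ can be absorbed into the left side. Downward induction on $j$ then gives $g_j\le2C_1e^{2C_1}\mathcal E$ for all $j>J$. Combining (B.6)–(B.8), we find

$$\Phi(\lambda)\le[\widehat\mu-\nu^N]_\lambda+\sum_{j>J}[\nu^j-\nu^{j-1}]_\lambda+[\nu^J-\mu_\star]_\lambda\le C_2\mathcal E.$$

**§ Grönwall from slow to fast.** Require also $\delta_0\le1/(4C_2^2)$. Absorbing the term $\sqrt\delta\,\Phi(\lambda)$ gives

$$\Phi(\lambda)\le2C_2\eta+\frac{2C_2}N\sum_{i:\,\lambda_i<\lambda/2}\Phi(\lambda_i)\qquad\text{for all }\lambda\in[\lambda_1,1].\tag{B.10}$$

For $\lambda=\lambda_j$, the sum involves only indices $i<j$. Upward induction gives $\Phi(\lambda_j)\le2C_2e^{2C_2}\eta$ for every $j$. Taking $\lambda=1$ in (B.10) now yields $\Phi(1)\le C\eta$. Since $\mathbb E\|\widehat\mu_K-\mu_\star\|^2\le\Phi(1)^2$, this proves (2).

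**§ The schedule (Exp).** To bound iterate $n\geq2$, treat iterate $\lfloor n/2\rfloor$ as the initialization. Then $K=\lceil n/2\rceil$ and $r_i=n^{-\beta_i}$. For $n/2<k\le n$,

$$r_i\le\gamma^i_k\le2r_i,\qquad |\gamma^i_{k+1}-\gamma^i_k|\le4r_i/n\le4r_i^2.$$

The condition $t\le r_i<2t$ confines $\beta_i$ to an interval of length $\log2/\log n$. After enlarging $M$ to at least $4$, Assumption 3 therefore holds with

$$\delta=\frac1N+\frac{2\log2}{(1-\beta)\log n},\qquad r_{\max}\le n^{-\beta},\qquad Kr_{\min}\ge\tfrac12n^{(1-\beta)/2}.\tag{B.11}$$

Thus (2) implies (3) once $N\ge N_0$ and $n\ge n_0$, where $N_0,n_0$ depend only on $\delta_0$ and $\beta$. In all other cases $1/N+n^{-\beta}$ is bounded below, and (3) holds because $\mathscr P$ has finite diameter. ∎

## B.3 Proof of Proposition 2

Pinned systems inherit Assumption 1. The map $\mu\mapsto(1-s)\rho+s\mu$ is a bijection from the stationary solutions of a pinned system onto the solutions of (Pin).

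Suppose that Assumption 2 holds. Let $\mu$ solve the pinned equation of the system $(s,\rho)$, with data $(s',\rho')$. Then $(1-s)\rho+s\mu$ solves (Pin) with parameter $ss'$ and pinned mass $(1-s)\rho+s(1-s')\rho'$. The pinned system therefore satisfies Assumption 2 with the same $\kappa$, and Theorem 1 applies to it. The Lipschitz property of its limit is Assumption 2 itself.

For the converse, it suffices to show that if a system is stabilized by spreading with limit $\mu^\circ$, then each of its stationary solutions $\mu$ equals $\mu^\circ$. Write $F$ for the field map of that system. Fix $m\ge1/\delta_0$ and $T>0$. Use $m$ equal groups with constant steps $\gamma/2,\dots,\gamma/2^m$, no perturbation, $K=\lceil T/\gamma\rceil$, and i.i.d. initial positions with law $\mu$.

Apply the proof of Lemma B.1 with $v_\star=F(\mu)$. The initial terms $h^i_0(x^i_0)$ are now independent and centered, so their average can be included in $\zeta_k$. Each of $|S^i_k-v_\star|$, $|D^i_k|$ and $(E_{\theta_i}D^i)_k$ is at most $C\gamma\sum_{j<k}\|\widehat\mu_j-\mu\|$. Grönwall's inequality in time gives

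$$\mathbb E\|\widehat\mu_K-\mu\|^2\le C_T(1/N+\gamma).$$

Compare this with (2) for $\mu^\circ$, and let $N\to\infty$ and $\gamma\to0$. We obtain $\|\mu-\mu^\circ\|^2\le Ce^{-cT2^{-m}}$. Since $T$ is arbitrary, $\mu=\mu^\circ$. ∎

# C Proofs of Results for Applications

## C.1 Moment Interactions

*Proof of Corollary 1.* The set $\mathcal C=\{\mu(\psi):\mu\in\mathscr P\}$ is compact and convex. Assumption 1 follows from smoothness. Formula (A.2) and Lemma A.1, applied on compact sets of parameters, show that $g:\mathbb R^n\to\mathcal C$ is $C^1$.

If $\mu$ solves (Pin), then $m=\mu(\psi)$ solves

$$m-sg(m)=y,\qquad y=(1-s)\rho(\psi)\in(1-s)\mathcal C.\tag{C.1}$$

We prove uniqueness by a degree argument, in the spirit of [14]. Every solution of (C.1) lies in $\mathcal C$. There, $\det(I-t\chi(m))\neq0$ for all $t\in[0,1]$, so $\det(I-s\chi(m))>0$. Since $g$ is bounded, the map $m\mapsto m-sg(m)-y$ has degree $1$ on a large ball. It therefore has exactly one zero.

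By compactness, $(I-s\chi(m))^{-1}$ is bounded on $[0,1]\times\mathcal C$. The implicit function theorem, applied along segments in $(1-s)\mathcal C$, then gives

$$|m-m'|\le C|y-y'|\le C(1-s)\|\rho-\rho'\|.$$

Finally, (Pin) and Lemma A.1 give $\|\mu-\mu'\|\le(1-s)\|\rho-\rho'\|+C|m-m'|$. This is Assumption 2. ∎

## C.2 Coupled Oscillators

*Proof of Proposition 1.* **Spread step-sizes.** With $z=\mu(e^{\mathrm ix})$, the drift is $\operatorname{Im}(\alpha ze^{-\mathrm ix})$. The frozen invariant density is proportional to $\exp\operatorname{Re}(\alpha ze^{-\mathrm ix})$. As a real $2\times2$ matrix, $\chi$ is thus the covariance of $(\cos x,\sin x)$ under this law, composed with multiplication by $\alpha$.

Put $t=|\alpha z|\le|\alpha|$. The covariance has eigenvalues $c_1=\operatorname{Var}(\cos x)$ and $c_2=\mathbb E\sin^2x$, computed under the density proportional to $e^{t\cos x}$. These are positive and continuous in $t\geq0$. Laplace's method gives $c_1\sim1/(2t^2)$ and $c_2\sim1/t$ as $t\to\infty$. Hence $(c_1+c_2)^2\le C_0(1+t)c_1c_2$ for an absolute constant $C_0$.

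Now $\operatorname{tr}\chi=4(c_1+c_2)$ and $\det\chi=|\alpha|^2c_1c_2$. So $\chi$ has no real eigenvalue once $|\alpha|^2>4C_0(1+|\alpha|)$. Corollary 1 gives uniqueness and the second assertion.

**Common step-sizes.** Let $\mathcal A=\sum_j(b(x^j,\widehat\mu)\partial_j+\partial_j^2)$ be the generator of the $N$-particle diffusion. Put $z=\widehat\mu(e^{\mathrm ix})$, $z_2=\widehat\mu(e^{2\mathrm ix})$ and $y=|z|^2$. Direct computation gives $\mathcal Az=\frac12(\alpha z-\bar\alpha\bar zz_2)-z$, and then

$$\mathcal Ay=2y-\operatorname{Re}(\bar\alpha\bar z^2z_2)+\frac2N,\qquad |\nabla y|^2=\frac2N\big(y-\operatorname{Re}(\bar z^2z_2)\big).$$

Let $\phi=\log(y+1/N)$ and $p=y/(y+1/N)\in[0,1]$. Then

$$\mathcal A\phi\ge2p+2(1-p)^2-\big(|\alpha|p+2p(1-p)\big)|z_2|\ge\tfrac32-\big(|\alpha|+\tfrac12\big)|z_2|.$$

For fixed $N$, the Taylor expansion used for (B.4), now in $N$ variables, gives

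$$\mathbb E\phi(x_{k+1})-\mathbb E\phi(x_k)=\gamma_{k+1}\big(\mathbb E\mathcal A\phi(x_k)+o(1)\big).$$

Since $\phi$ is bounded and $\sum_k\gamma_k=\infty$, we must have $\liminf_k\mathbb E\mathcal A\phi(x_k)\le0$. The first assertion follows. ∎

## C.3 Monotone Games

*Proof of Corollary 2.* Let $\mu,\mu'$ solve (Pin) with data $(s,\rho)$ and $(s,\rho')$. Put $X=\|\mu-\mu'\|$ and $\Delta=(1-s)\|\rho-\rho'\|$. Let $g$ be $G(\cdot,\mu)-G(\cdot,\mu')$ minus its Lebesgue mean. Assumption 1 gives $\|g\|_{H^q}\le LX$.

The frozen laws are $\varpi\propto e^{-G(\cdot,\mu)/\tau}$ and $\varpi'\propto e^{-G(\cdot,\mu')/\tau}$. By Pinsker's inequality,

$$(\varpi-\varpi')(g)=-\tau\big(\mathrm{KL}(\varpi\,|\,\varpi')+\mathrm{KL}(\varpi'\,|\,\varpi)\big)\le-\tau\|\varpi-\varpi'\|_{L^1}^2.$$

Monotonicity now gives

$$0\le(\mu-\mu')(g)\le LX\Delta-s\tau\|\varpi-\varpi'\|_{L^1}^2.$$

Since $\|\cdot\|\le C_q\|\cdot\|_{L^1}$, it follows that

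$$X\le\Delta+s\|\varpi-\varpi'\|\le\Delta+C_q\sqrt{LX\Delta/\tau}.$$

Hence $X\le(2+C_q^2L/\tau)\Delta$, which is Assumption 2.

The optimistic scheme has bias $\varepsilon^i_{k+1}=b(x^i_k,\widehat\mu_k)-b(x^i_{k-1},\widehat\mu_{k-1})$. Because $x\mapsto\delta_x$ is Lipschitz for $\|\cdot\|$, this is bounded by

$$C\Big(|x^i_k-x^i_{k-1}|+\frac1N\sum_j|x^j_k-x^j_{k-1}|\Big).$$

The drift is bounded, so the second moment of this expression is at most $C\max_j\gamma^j_k\le2C\max_j\gamma^j_{k+1}$. For the first step, the bias is bounded and $\gamma^j_1=1$. Thus Assumption 4 holds, with the conditionally centered gradient noise as $U^i_{k+1}$. ∎

## C.4 General Games

*Proof of Theorem 2.* Subtract its Lebesgue mean from each loss, and identify a mean-zero loss $G$ with the field $(-\nabla G,2\tau I)$. Let $\mathcal V$ consist of all such fields that obey the given derivative bounds. The filters of Section B.1 then act on losses, and $\Pi(S)\propto e^{-S/\tau}$.

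For $\varphi\in\mathcal S_B$, write $TG=G-G\circ\varphi$. The functions $TG_k$ and $TD^i_k$ are bounded in $H^q$, and $\|TD^i_k\|_\infty\le C|D^i_k|$. These bounds are uniform in $\varphi$.

**§ Regret of a Gibbs law.** Let $dx$ denote normalized Lebesgue measure. Nonnegativity of relative entropy gives

$$\Pi(S)(S)\le-\tau\log\int e^{-S/\tau}dx.$$

Restricting the integral to a cube of half-side $\tau$ around a minimizer bounds the right side by $\min S+\epsilon_\tau$. Hence $\Pi(S)(TS)\le\epsilon_\tau$.

**§ Regret on one window.** Consider a window of length $K$ on which Assumption 3 holds. By (B.1),

$$G_k=S^i_k+2D^i_k+(D^i_{k+1}-D^i_k)/r_i.$$

Apply $\Pi(S^i_k)(T\,\cdot)$ to this identity, and sum the last term by parts. Since $\|\Pi(S^i_{k+1})-\Pi(S^i_k)\|\le Cr_i|D^i_k|$, we obtain

$$\sum_{k<K}\Pi(S^i_k)(TG_k)\le K\epsilon_\tau+\frac C{r_i}+C\sum_{k<K}|D^i_k|.$$

Averaging over $i$ gives, pathwise,

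$$\sup_{\varphi\in\mathcal S_B}\sum_{k<K}\widehat\mu_k(TG_k)-K\epsilon_\tau\le\frac C{r_{\min}}+C\sum_{k<K}\Big(\|\widehat\mu_k-\nu_k\|+\frac1N\sum_i|D^i_k|\Big).$$

By Lemma B.1 and part 3 of Lemma A.2 with $\lambda=0$, the right side has expectation at most

$$CK\Big(\sqrt\delta+N^{-1/2}+\sqrt{r_{\max}}+\frac1{Kr_{\min}}\Big).$$

**§ Conclusion.** Split the first $n$ iterations at the times $\lfloor n/2^j\rfloor$. The windows ending before $\sqrt n$ contribute $\mathcal O(\sqrt n)$ in total. On every other window, (B.11) bounds the last display by $CK(N^{-1/2}+(\log n)^{-1/2})$. Summing over the windows proves the regret bound.

In a game with smooth losses $\ell_p$, the swap regret of player $p$ is the value of

$$\Gamma\mapsto\sup_{\varphi\in\mathcal S_B}\int\big(\ell_p(x)-\ell_p(\varphi(x_p),x_{-p})\big)\,\Gamma(dx)$$

at the time-averaged play. This functional is weakly continuous, because its integrands are uniformly bounded and equi-Lipschitz. Any limit in distribution $\Gamma$ therefore has value at most $\epsilon_\tau$ almost surely, for all players and all integers $B$. Every measurable map between tori is a limit of smooth maps in $\Gamma_p$-probability, where $\Gamma_p$ is the $p$-th marginal. By bounded convergence, the inequality extends to all measurable $\varphi$. ∎
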